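\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,lmodern,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{observation}[lemma]{Observation}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\cnp}{\textbf{NP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\epsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\algo}{\textsc{Priority}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}

\title{The Price of a Priority Cluster: Lower Bounds and Algorithms for Disjoint Cluster Descriptors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A clustering can be explained by giving each cluster its own set of tags, so that the sets are disjoint, small, and cover a prescribed number of objects in each cluster. The algorithms of [Sambaturu et al., AAAI 2020] lose the same factor of coverage in every cluster. We determine how far the guarantee can be raised for one priority cluster. Suppose that we must meet a $1-\eps$ fraction of its requirement and a $\beta$ fraction of every other requirement, at $\delta$ times the optimal cost. Assume the Unique Games Conjecture and $\cnp\not\subseteq\textbf{BPP}$. For any fixed number $k\ge2$ of clusters, we show that as $\beta\to0$ the smallest $\eps$ achievable in randomized polynomial time is
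\[
(1+o(1))\max\Big\{e^{-\delta},\ \frac{\beta}{e\delta},\ \Big(\frac{3\beta}{2e\ln(1/\beta)}\Big)^2\Big\},
\]
uniformly over $1\le\delta\le\infty$. The algorithm is unconditional, and only the third lower bound uses the conjecture. We also show that, for two clusters that can be covered completely, it is \cnp-hard to cover $84.5\%$ of each at twice the optimal cost.
\end{abstract}

\section{Introduction}

A clustering is easier to interpret when each cluster comes with a short list of attributes, or \emph{tags}, that describe its members. Often one cluster matters more than the rest. If genomic sequences are divided into harmful and harmless ones, an analyst may want an explanation for almost every harmful sequence and accept a partial explanation for the others.

Davidson, Gourru and Ravi \cite{DGR} formalized cluster description as the search for disjoint sets of tags that cover the clusters and have minimum total size. With the genomic example in mind, Sambaturu et al.\ \cite{SGD} introduced the MinConCD problem, in which each cluster has its own coverage requirement. Meeting the requirements exactly is \cnp-hard. They therefore study $(\alpha,\delta)$-approximations, which meet an $\alpha$ fraction of every requirement at $\delta$ times the optimal cost. They obtain a $(1/8,2)$-approximation when the requirements are large and each object shares tags with few others, and a $(1-2/e,1)$-approximation for two clusters.

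These guarantees allow the important cluster to lose most of its requested coverage. We ask what it costs to reduce that loss to a fraction $\eps$. There are two ways to pay: use more tags, or cover less of the other clusters.

\head{Our contributions.}
A \emph{$(1-\eps,\beta,\delta)$-approximation} meets a $1-\eps$ fraction of the first requirement and a $\beta$ fraction of all the others, at $\delta$ times the optimal cost. The number $k\ge 2$ of clusters and the parameters $\eps,\beta,\delta$ are constants. Let
\begin{equation}\label{eq:E}
\cE(\beta,\delta)=\max\Big\{e^{-\delta},\ \frac{\beta}{e\delta},\ \Big(\frac{3\beta}{2e\ln(1/\beta)}\Big)^2\Big\}.
\end{equation}
The first term is Feige's bound for maximum coverage \cite{Feige}. The other two are caused by disjointness.

\noindent(1) \textbf{A lower bound for bounded cost.}
For integer $\delta$, a $(1-\eps,\beta,\delta)$-approximation is \cnp-hard to find whenever $\eps<\beta/(e\delta)$ (Theorem~\ref{thm:budget}). With a single cluster the loss falls exponentially in $\delta$. With a second cluster it falls no faster than $1/\delta$. In particular, the factor $1/8$ in the $(1/8,2)$-approximation of \cite{SGD} cannot be raised to $0.845$ unless $\textbf{P}=\cnp$, even for $k=2$ and under all the hypotheses of that result (Corollary~\ref{cor:sym}).

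\noindent(2) \textbf{A lower bound for unbounded cost.}
Under the Unique Games Conjecture (UGC), the third term of \eqref{eq:E} is a lower bound however many tags are allowed, up to a factor $1-o(1)$ as $\beta\to0$ (Theorem~\ref{thm:ug}).

\noindent(3) \textbf{A matching algorithm.}
For every fixed $k$, a randomized polynomial time algorithm achieves $\eps=(1+o(1))\cE(\beta,\delta)$ as $\beta\to 0$, on all feasible instances (Theorem~\ref{thm:alg}).

Under UGC, these results give the trade-off for small $\beta$ with its leading constants (Theorem~\ref{thm:main}). Equivalently, for $\eps\to0$ and $\delta\ge\ln(2/\eps)$, the best guarantee left for the other clusters is
\[
\beta=(1+o(1))\min\Big\{e\delta\eps,\ \frac e3\sqrt{\eps}\,\ln\frac1\eps\Big\}.
\]
To first order, extra tags therefore help until $\delta$ reaches $\ln(1/\eps)/(3\sqrt\eps)$, and not after that.

\head{Our techniques.}
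In our first reduction, each block of priority objects can be covered by a single tag that the second cluster also wants. A block whose tag is given away must be covered by solving a hard coverage problem. We arrange that an algorithm cannot concentrate its budget on these blocks.

Our second reduction mixes objects with two and three tags. After passing to Gaussian space, the tags withheld from the priority cluster form a small set. Objects with two tags are lost too often if the barycenter of this set is close to the origin, and objects with three tags are lost too often if it is far. The constant $3/(2e)$ comes from this conflict. The algorithm resolves it in the same way: it withholds a tag with probability proportional to $\beta$, of which about $\beta^{2/3}$ comes from a Gaussian threshold and about $\beta^{1/3}$ from an independent coin.

\head{Related work.}
For fixed $k$, the multiobjective submodular maximization algorithm of Chekuri, Vondr\'ak and Zenklusen \cite{CVZ} gives coverage arbitrarily close to $1-1/e$ at optimal cost, which is tight \cite{Feige}. Liu et al.\ \cite{Liu} study a variant of cluster description that discourages generic tags.

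For $k=2$ and unbounded cost, MinConCD is a simultaneous MAX SAT problem in the sense of Bhangale, Kopparty and Sachdeva \cite{BKS}, with one family of positive clauses and one of negative clauses. Guruswami and Khot \cite{GK} proved hardness beyond $7/8$ for such clauses. Brakensiek, Huang, Potechin and Zwick \cite{BHPZ} recently mixed clause lengths to go below $7/8$ for general MAX SAT under UGC. For two clusters and $\delta=2$, the best earlier hardness bound that we know is Feige's $1-e^{-2}\approx0.865$. We know of no earlier determination of the asymmetric trade-off.

Our first reduction combines Feige's partition systems with a sampling step in the spirit of Moshkovitz's fortification \cite{Mosh}. The second follows the framework of \cite{KKMO}, and its two-tag objects are the independent set test of Austrin, Khot and Safra \cite{AKS}. That test alone gives the order $\beta^2/\ln^2(1/\beta)$, with a constant that is too small by a factor $9/4$. That a condition on the barycenter improves Gaussian transport and reverse hypercontractive inequalities is known from work of Fathi \cite{Fathi} and of Nakamura and Tsuji (see \cite{CFL}); we prove the forms that we need. Our algorithm uses Gaussian thresholds as in \cite{KMS,Halperin}, enumeration of heavy elements as in \cite{CVZ}, and conditioning as in \cite{BRS,RT}.

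\section{Preliminaries}

\head{Notation and definitions.}
There are $n$ objects, partitioned into clusters $C_1,\dots,C_k$, and a set $T$ of tags. Object $i$ has a tag set $t_i\subseteq T$. A \emph{solution} is a tuple $X=(X_1,\dots,X_k)$ of pairwise disjoint subsets of $T$, and its \emph{cost} is $\sum_\ell|X_\ell|$. The objects that it covers in $C_\ell$ are $V_\ell(X)=\{i\in C_\ell:t_i\cap X_\ell\ne\emptyset\}$. Let $\Delta$ be the largest number of objects that share a tag with any one object. We write $[k]=\{1,\dots,k\}$, $x_+=\max\{x,0\}$ and $L=\ln(1/\beta)$. Auxiliary parameters are local to the construction in which they appear.

\head{Problem statement.}
An instance of MinConCD also specifies integers $1\le M_\ell\le|C_\ell|$. It is \emph{feasible} if some solution has $|V_\ell(X)|\ge M_\ell$ for all $\ell$, and $B^*$ is then the least cost of such a solution.

\head{Approximation algorithms.}
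A solution is a $(1-\eps,\beta,\delta)$-approximation if
\[
|V_1(X)|\ge(1-\eps)M_1,\qquad |V_\ell(X)|\ge\beta M_\ell\quad(\ell\ge2),\qquad \sum_\ell|X_\ell|\le\delta B^*.
\]
For $\delta=\infty$ the last condition is dropped. The case $1-\eps=\beta=\alpha$ is the $(\alpha,\delta)$-approximation of \cite{SGD}. Algorithms need to succeed only on feasible instances.

The rounding results of \cite{SGD} assume only that a linear program is feasible. In this program each tag is divided fractionally among the clusters, and an object is covered to the extent of its cluster's total share of its tags, capped at $1$. No result of that form can reach the third term of \eqref{eq:E} for small $\beta$.

\begin{proposition}
For $\eps<\beta^2/4$, there is an instance with $k=2$ whose linear program is feasible, but in which no solution has both $|V_1(X)|\ge(1-\eps)M_1$ and $|V_2(X)|\ge\beta M_2$.
\end{proposition}
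\begin{proof}
Take an even number $m$ of tags. Let $C_1$ have one object for each pair of tags and $C_2$ one for each single tag, with $M_1=|C_1|$ and $M_2=m/2$. Dividing every tag equally is fractionally feasible. A solution with $|V_2(X)|\ge\beta M_2$ misses at least $\binom{\lceil\beta m/2\rceil}{2}$ objects of $C_1$. This is a fraction tending to $\beta^2/4$ as $m\to\infty$.
\end{proof}

\section{Lower bounds}

We construct instances with two clusters. For larger $k$, add $k-2$ clusters, each consisting of one object with a private tag.

\head{Constructing the second cluster.}
Both reductions use the following construction. Fix finite sets $V,\Sigma$ and an integer $q\ge1$, and let $p=1/q$. There is a \emph{switch tag} $(v,y)$ for each $v\in V$ and $y\subseteq\Sigma$. For each $v\in V$ and $\chi:\Sigma\to[q]$, the cluster $C_2$ has an object with tags $(v,\chi^{-1}(1)),\dots,(v,\chi^{-1}(q))$. We set $M_2=|C_2|$. A \emph{random} switch tag has $v$ uniform, and $y$ containing each element independently with probability $p$.

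\begin{observation}\label{obs:switch}
(a) For every $\lambda:V\to\Sigma$, the set $X_2^\lambda=\{(v,y):\lambda(v)\in y\}$ covers $C_2$.
(b) If $|V_2(X)|\ge\beta M_2$, then a random switch tag lies outside $X_1$ with probability at least $\beta p$.
\end{observation}
\begin{proof}
For (a), one of the sets $\chi^{-1}(1),\dots,\chi^{-1}(q)$ contains $\lambda(v)$. For (b), each of the $q$ tags of a uniform object of $C_2$ is a random switch tag. Apply a union bound and use $X_1\cap X_2=\emptyset$.
\end{proof}

\subsection{Hardness when the cost is bounded}

A Label Cover instance is a biregular bipartite graph on $A\cup V$ with a map $\pi_e:\Sigma_A\to\Sigma$ for each edge $e=(a,v)$. A labeling $\lambda$ satisfies $e$ if $\pi_e(\lambda(a))=\lambda(v)$. The \emph{value} is the largest fraction of edges that can be satisfied. For every $\nu>0$, there are constant alphabets for which it is \cnp-hard to distinguish value $1$ from value at most $\nu$ \cite{ALMSS,Raz,Feige}. We replace the instance by $N$ disjoint copies, where $N$ is the square of its size. This preserves the value and gives $|A|\ge N$ and $N\le|V|\le N^{3/2}$.

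\head{Constructing the priority cluster.}
Fix integers $r,t\ge2$, and build $C_2$ from $V,\Sigma,q$. Add a \emph{label tag} $(\ba,\sigma)$ for each $\ba\in A^t$ and $\sigma\in\Sigma_A^t$. A \emph{probe at $v$} is a triple $\omega=(c,e,\ba)$, where $c\in[t]$, $e=(a,v)$ is an edge, and $\ba\in A^t$ has $\ba_c=a$. Write $\ba(\omega)=\ba$ and $\pi_\omega(\sigma)=\pi_e(\sigma_c)$. The tuple of a uniform probe at a uniform $v$ is uniform in $A^t$.

The cluster $C_1$ has one object for each choice of $v\in V$, maps $\chi:\Sigma\to[q]$ and $\psi:\Sigma\to[r]$, and probes $\omega_1,\dots,\omega_r$ at $v$. With $y=\chi^{-1}(1)$, its tags are the switch tag $(v,y)$ and all label tags
\[
(\ba(\omega_i),\sigma)\quad\text{with}\quad i\in[r],\quad \pi_{\omega_i}(\sigma)\in y\cap\psi^{-1}(i).
\]
We set $M_1=|C_1|$. The construction has polynomial size.

\begin{lemma}\label{lem:yes}
If the value is $1$, the instance is feasible and $B^*\le|A|^t+|V|2^{|\Sigma|}$.
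\end{lemma}
\begin{proof}
Let $\lambda$ satisfy all edges, and take $X_2=X_2^\lambda$. Let $X_1$ consist of the other switch tags and of $(\ba,\lambda(\ba))$ for all $\ba$, where $\lambda$ acts coordinatewise. An object of $C_1$ with $\lambda(v)\notin y$ is covered by its switch tag. Any other object is covered by the chosen label tag of $\ba(\omega_i)$, where $i=\psi(\lambda(v))$.
\end{proof}

\begin{lemma}\label{lem:no}
Suppose that the value is at most $\nu$ and $|X_1|\le D|A|^t$. Let $\mu$ be the fraction of $C_1$ not covered by a switch tag in $X_1$. For every $K\ge1$, the fraction of $C_1$ left uncovered is at least
\[
\mu\Big(1-\frac1r\Big)^{rDp}-\frac{rD}{K}-\frac{2K}{\sqrt t}-2\sqrt{K^3\nu}-r^2K^2\nu .
\]
\end{lemma}
\begin{proof}
Let $\Lambda(\ba)=\{\sigma:(\ba,\sigma)\in X_1\}$. Replace each list of size more than $K$ by the empty list. By Markov's inequality, this affects at most a fraction $rD/K$ of $C_1$. For a probe $\omega$, let $P_\omega=\pi_\omega(\Lambda(\ba(\omega)))$.

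For independent uniform probes $\omega,\omega'$ at a uniform $v$, we claim that
\begin{equation}\label{eq:coll}
\Pr[P_\omega\cap P_{\omega'}\neq\emptyset]\le K^2\nu .
\end{equation}
Let each $a\in A$ choose uniformly a position $c$, a tuple $\ba$ with $\ba_c=a$, and some $\sigma\in\Lambda(\ba)$, and give it the label $\sigma_c$. Let each $v$ choose a uniform probe $\omega'$ and a uniform label in $P_{\omega'}$. Use any label when a list is empty. A uniform edge is satisfied with probability at least $K^{-2}$ times the left side of \eqref{eq:coll}, which proves the claim.

Next we show that the budget is spread evenly over $V$. Let $w(\ba)=|\Lambda(\ba)|$, so that $0\le w\le K$ and $\E w\le D$. Put $w_c(a)=\E[w\mid\ba_c=a]$. The functions $w_c(\ba_c)-\E w$ are projections of $w$ onto mutually orthogonal subspaces, so $\sum_c\Var w_c\le K^2$. Let $\bar w(v)$ be the mean of $w(\ba(\omega))$ over the probes at $v$. It is the mean of $w_c(a)$ over $c\in[t]$ and edges $(a,v)$. By Jensen's inequality,
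\begin{equation}\label{eq:sampler}
\E_v(\bar w(v)-\E w)^2\le K^2/t .
\end{equation}

The budget is also spread evenly over the sets $y$. For a uniform probe $\omega$ at $v$, define $\theta_v(b)=\Pr[b\in P_\omega]$ and
\[
m(v,y)=\E_\omega|P_\omega\cap y|=\sum_{b\in y}\theta_v(b).
\]
Then $\E_y\, m(v,y)\le p\bar w(v)$ and $\Var_y m(v,y)\le\sum_b\theta_v(b)^2=\E_{\omega,\omega'}|P_\omega\cap P_{\omega'}|$. By \eqref{eq:coll}, the last quantity has mean at most $K^3\nu$ over $v$. Together with \eqref{eq:sampler}, this gives
\begin{equation}\label{eq:spread}
\E_{v,y}\,(m(v,y)-Dp)_+\le K/\sqrt t+\sqrt{K^3\nu}.
\end{equation}

Now take a uniform object of $C_1$. By \eqref{eq:coll}, the sets $P_{\omega_i}$ are pairwise disjoint except with probability $r^2K^2\nu$. When they are disjoint, the probability over $\psi$ that no label tag covers the object is exactly $(1-1/r)^{\sum_i|P_{\omega_i}\cap y|}$. For fixed $(v,y)$, the mean of this expression over all choices of probes is at least
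\[
(1-1/r)^{r\,m(v,y)}\ \ge\ (1-1/r)^{rDp}-2\,(m(v,y)-Dp)_+ .
\]
Here we used Jensen's inequality and the fact that $x\mapsto(1-1/r)^{rx}$ is decreasing and $2$-Lipschitz on $[0,\infty)$. Multiply by the indicator that no switch tag covers the object, which depends only on $(v,y)$. Taking expectations and using \eqref{eq:spread} completes the proof.
\end{proof}

\begin{theorem}\label{thm:budget}
Fix $k\ge2$, $1\le\delta<\infty$, $0<\beta\le1$ and an integer $q\ge1$. If
\[
\eps<\max\Big\{e^{-\delta},\ \frac\beta q\,e^{-\delta/q}\Big\},
\]
then it is \cnp-hard to find a $(1-\eps,\beta,\delta)$-approximation, even when $M_\ell=|C_\ell|$ for all $\ell$. For $k=2$, we may also require $|C_1|=|C_2|$ and $\Delta\le n^{1-\Omega(1)}$.
\end{theorem}
\begin{proof}
Suppose first that $\eps<\beta p\,e^{-\delta p}$. Choose $D>\delta$ and $r$ with $\eps<\beta p(1-1/r)^{rDp}$. Then choose $K$, and after it $t$ and $\nu$, so that the bound of Lemma~\ref{lem:no} exceeds $\eps$ for all $\mu\ge\beta p$.

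Since $|V|2^{|\Sigma|}+k=O(N^{3/2})$ and $|A|^t\ge N^2$, Lemma~\ref{lem:yes} gives $\delta B^*\le D|A|^t$ for all large instances of value $1$. On these, an approximation algorithm returns a solution of cost at most $D|A|^t$ that covers a $1-\eps$ fraction of $C_1$ and a $\beta$ fraction of $C_2$. If the value is at most $\nu$, no such solution exists, by Observation~\ref{obs:switch}(b) and Lemma~\ref{lem:no}.

To recover Feige's bound $e^{-\delta}$, take $q=1$ and delete the switch tags from the objects of $C_1$. Lemma~\ref{lem:yes} still holds because $y=\Sigma$, and Lemma~\ref{lem:no} applies with $\mu=1$.

Finally, $|C_2|$ divides $|C_1|$, so we can replicate the objects of $C_2$ to equalize the sizes. Two objects share a tag only if they have the same $v$ or a common tuple. Hence $\Delta\le n(1/|V|+r^2/|A|^t)=O(n/N)$, while $n=N^{O(1)}$.
\end{proof}

Taking $\delta=q=2$ and $1-\eps=\beta=\alpha$ gives the following.

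\begin{corollary}\label{cor:sym}
For $\alpha>2e/(2e+1)=0.8446\ldots$, it is \cnp-hard to find an $(\alpha,2)$-approximation, even if $k=2$, $M_\ell=|C_\ell|$ and $\Delta+1\le\min_\ell|C_\ell|/(576\log n)$.
\end{corollary}

\subsection{Two Gaussian inequalities}

Standard Gaussian vectors in $\mathbb R^d$ \emph{have correlation $\sigma$} if they are jointly Gaussian with cross-covariance $\sigma I$. Let $G$ be a standard Gaussian vector, and let $F:\mathbb R^d\to[0,1]$ be measurable with $\mu=\E F(G)>0$. Let $P$ be the probability measure with density $F/\mu$ relative to the law of $G$, and let $m=\E[GF(G)]/\mu$ be its barycenter.

Talagrand's inequality \cite{Tal} states that if $P$ has relative entropy $H$ with respect to the law of $G$, then some coupling of $G$ with $Z\sim P$ has $\E|Z-G|^2\le2H$. In our case $H\le\ln(1/\mu)$.

\begin{lemma}\label{lem:pair}
If $G,G'$ have correlation $-\rho$, where $0<\rho<1$, then
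\[
\E[F(G)F(G')]\ge\mu^{2+2\rho^2/(1-\rho)}\,e^{-\rho|m|^2}.
\]
\end{lemma}
\begin{proof}
The density $\mathcal K$ of $(G,G')$ relative to two independent standard Gaussians satisfies
\[
\ln\mathcal K(x,x')=J-\frac{2\rho\langle x,x'\rangle+\rho^2|x|^2+\rho^2|x'|^2}{2(1-\rho^2)},
\]
where $J=-\frac d2\ln(1-\rho^2)$ is the mutual information of $G$ and $G'$. Apply Talagrand's coupling to $G$ and to $G'$, with independent randomness, to obtain $Z=G+U$ and $Z'=G'+U'$. Both have law $P$. Also $\E U=m$ and $\E|U|^2\le2\ln(1/\mu)$. By data processing, $I(Z;Z')\le J$. The variational formula for relative entropy now gives
\begin{equation}\label{eq:dv}
\ln\frac{\E[F(G)F(G')]}{\mu^2}=\ln\E_{P\otimes P}\mathcal K\ge\E\ln\mathcal K(Z,Z')-I(Z;Z')\ge-\frac{\rho\,(\E\langle Z,Z'\rangle+\rho\,\E|Z|^2)}{1-\rho^2}.
\end{equation}
We have $\E\langle G,G'\rangle=-\rho d$ and $\E\langle G',U\rangle=\E\langle G,U'\rangle=-\rho\,\E\langle G,U\rangle$. On expanding, the terms involving $G$ and $G'$ cancel:
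\[
\E\langle Z,Z'\rangle+\rho\,\E|Z|^2=\E\langle U,U'\rangle+\rho\,\E|U|^2 .
\]
Let $W_j$ be the squared norm of the degree $j$ part of the Hermite expansion of $\E[U\mid G]$. Then $W_0=|m|^2$ and $\sum_jW_j\le\E|U|^2$, so
\[
\E\langle U,U'\rangle=\sum_{j\ge0}(-\rho)^jW_j\le(1-\rho^2)|m|^2+\rho^2\,\E|U|^2 .
\]
The right side of \eqref{eq:dv} is therefore at least $-\rho|m|^2-\frac{\rho^2}{1-\rho}\E|U|^2$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:triple}
If $G_1,G_2,G_3$ are jointly Gaussian with pairwise correlation $\sigma\in(0,1)$, then
\[
\E[F(G_1)F(G_2)F(G_3)]\ge\mu^3\exp\Big(\frac{3\sigma}{1+2\sigma}|m|^2\Big).
\]
\end{lemma}
\begin{proof}
Write $G_i=\sqrt\sigma Z+\sqrt{1-\sigma}Z_i$ with independent standard Gaussians $Z,Z_1,Z_2,Z_3$. The left side equals $\|h\|_3^3$, where $h(Z)=\E[F(G_1)\mid Z]$. For $b\in\mathbb R^d$, the inequalities of H\"older and Jensen give
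\[
\|h\|_3\,e^{3|b|^2/4}\ge\E\big[h(Z)e^{\langle b,Z\rangle}\big]
=e^{(1-\sigma)|b|^2/2}\,\E\big[F(G_1)e^{\sqrt\sigma\langle b,G_1\rangle}\big]
\ge\mu\,e^{(1-\sigma)|b|^2/2+\sqrt\sigma\langle b,m\rangle}.
\]
Take $b=2\sqrt\sigma\,m/(1+2\sigma)$.
\end{proof}

For $0<p\le1/3$, define
\[
\rho=\frac p{1-p},\qquad\sigma=\frac{1/2-p}{1-p},\qquad c=\frac{3\sigma}{1+2\sigma},\qquad
\varphi_p(x)=(1-p)\,p^{\rho/c}\,x_+^{\,2+\rho/c+2\rho^2/(1-\rho)}.
\]
The function $\varphi_p$ is convex and nondecreasing.

\begin{lemma}\label{lem:mix}
With these values of $\rho$ and $\sigma$,
\[
(1-p)\,\E[F(G)F(G')]+p\,\E[F(G_1)F(G_2)F(G_3)]\ge\varphi_p(\mu).
\]
\end{lemma}
\begin{proof}
If $e^{-c|m|^2}\le p\mu$, the second term is at least $\mu^2\ge\varphi_p(\mu)$ by Lemma~\ref{lem:triple}. Otherwise $e^{-\rho|m|^2}\ge(p\mu)^{\rho/c}$, and the first term is at least $\varphi_p(\mu)$ by Lemma~\ref{lem:pair}.
\end{proof}

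\subsection{Hardness when the cost is unbounded}

A unique game is a biregular bipartite graph on $A\cup V$ with a bijection $\pi_e:\Sigma\to\Sigma$ for each edge $e=(a,v)$. Its value is defined as for Label Cover. The UGC \cite{Khot} asserts that for every $\nu>0$ there is a constant alphabet for which it is \cnp-hard to distinguish value at least $1-\nu$ from value at most $\nu$. A proof has been announced \cite{OpenAI}; we keep it as an explicit hypothesis.

Fix $p=1/q$ with $q\ge3$. Let $\mathcal D_2$ give probability $p$ to each of the strings $10,01$ and the rest to $00$. Let $\mathcal D_3$ give probability $p/2$ to each of $110,101,011$ and the rest to $000$. In both distributions every bit has mean $p$, and the bits are never all $1$. The pairwise correlations are $-\rho$ and $\sigma$, respectively.

We identify subsets of $\Sigma$ with $\{0,1\}^\Sigma$, under the product measure of mean $p$. The operator $T_\eta$ averages a function over resampling each bit independently with probability $\eta$. The \emph{influence} of $b\in\Sigma$ on $f$ is $\E\Var_{y_b}f$. It is convex in $f$. For $f$ with values in $[0,1]$, each influence is at most $1$ and the influences of $T_\eta f$ sum to at most $1/\eta$. We use the invariance principle in the following standard form \cite{Mossel,IM}.

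\begin{quote}
For all $\eta,\xi>0$ there is $\tau>0$, independent of $\Sigma$, with the following property. Let $f:\{0,1\}^\Sigma\to[0,1]$, and suppose that all influences of $T_\eta f$ are at most $\tau$. Write $T_\eta f$ as a multilinear polynomial in the variables $(y_b-p)/\sqrt{p(1-p)}$, and let $F:\mathbb R^\Sigma\to[0,1]$ be this polynomial truncated to $[0,1]$. Then $|\E F(G)-\E f|\le\xi$, and for $r\in\{2,3\}$,
\[
\Big|\E\prod_{i\le r}T_\eta f(y^i)-\E\prod_{i\le r}F(G_i)\Big|\le\xi .
\]
Here $(y^1_b,\dots,y^r_b)\sim\mathcal D_r$ independently for each $b$, and the $G_i$ are jointly Gaussian standard vectors with the pairwise correlations of $\mathcal D_r$.
\end{quote}

\begin{theorem}\label{thm:ug}
Assume UGC. Fix $k\ge2$, $0<\beta\le1$ and $p=1/q$ for an integer $q\ge3$. If $\eps<\varphi_p(\beta p)$, then it is \cnp-hard to find a $(1-\eps,\beta,\infty)$-approximation, even when every object of $C_1$ has at most three tags. For $q=\lceil2L/3\rceil$ and $\beta\to0$,
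\[
\varphi_p(\beta p)=(1+o(1))\Big(\frac{3\beta}{2eL}\Big)^2 .
\]
\end{theorem}
\begin{proof}
Choose rational $\eta,\xi>0$ with $\eps+6\eta<\varphi_p(\beta p-\xi)-2\xi$. Take $\tau$ from the invariance principle, and then take $\nu<\min\{\eta,\xi\eta\tau^2/4\}$. Given a unique game, build $C_2$ from $V,\Sigma,q$. A uniform object of $C_1$ is generated as follows, with the probabilities realized by replicating objects.
\begin{enumerate}
\item Let $r=2$ with probability $1-p$ and $r=3$ otherwise. Choose a uniform $a\in A$ and independent uniform edges $e_i=(a,v_i)$ for $i\le r$.
\item Draw $y^1,\dots,y^r$ coordinatewise from $\mathcal D_r$, and resample each bit independently with probability $\eta$.
\item Give the object the tags $(v_i,\pi_{e_i}(y^i))$ for $i\le r$.
\end{enumerate}
Set $M_1=\lceil(1-6\eta)|C_1|\rceil$.

Suppose that $\lambda$ satisfies a $1-\nu$ fraction of the edges. Let $X_2=X_2^\lambda$, and put all other tags in $X_1$. An object of $C_1$ is missed only if one of its edges is violated or one of the bits $y^i_{\lambda(a)}$ was resampled. This has probability at most $3\nu+3\eta\le6\eta$. So the instance is feasible, and an approximation misses at most a fraction $\eps+6\eta$ of $C_1$.

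Now suppose that the value is at most $\nu$, and let $X$ satisfy $|V_2(X)|\ge\beta M_2$. Let $f_v(y)$ be the indicator that $(v,y)\notin X_1$, and let $f_a(y)$ be the mean of $f_v(\pi_e(y))$ over the edges $e=(a,v)$. Observation~\ref{obs:switch}(b) gives $\E_a\E f_a\ge\beta p$. The uncovered fraction of $C_1$ equals
\begin{equation}\label{eq:unc}
\E_a\Big[(1-p)\,\E_{\mathcal D_2}\prod_{i\le2}T_\eta f_a(y^i)+p\,\E_{\mathcal D_3}\prod_{i\le3}T_\eta f_a(y^i)\Big].
\end{equation}

Call $a$ \emph{influential} if some $b$ has influence more than $\tau$ on $T_\eta f_a$, and label $a$ with such a $b$. By convexity, for at least a $\tau/2$ fraction of the edges $e=(a,v)$, the coordinate $\pi_e(b)$ has influence at least $\tau/2$ on $T_\eta f_v$. Each $v$ has at most $2/(\eta\tau)$ coordinates with influence this large, and we label $v$ with a uniform one. If a $\xi$ fraction of $A$ were influential, this labeling would satisfy an expected fraction at least $\xi\eta\tau^2/4>\nu$ of the edges. So less than a $\xi$ fraction is influential.

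For every other $a$, the invariance principle and Lemma~\ref{lem:mix} show that the bracket in \eqref{eq:unc} is at least $\varphi_p(\E f_a-\xi)-\xi$. Since $\varphi_p$ is convex, nondecreasing and at most $1$ on $[0,1]$, the uncovered fraction is at least $\varphi_p(\beta p-\xi)-2\xi>\eps+6\eta$. This proves the hardness claim.

As $p\to0$, we have $c=3/4-O(p)$. The exponent in $\varphi_p$ is thus $2+4p/3+O(p^2)$, and $p^{O(p)}\to1$. For $q=\lceil2L/3\rceil$ we have $pL\to3/2$, so $\varphi_p(\beta p)=(1+o(1))\beta^2p^2e^{-2}$, as claimed.
\end{proof}

\section{Algorithm \algo: approximation using semidefinite programming}

In this section $\beta$ is smaller than an absolute constant, and $o(1)$ refers to $\beta\to0$, uniformly in $k$ and $\delta$. If $\delta=\infty$ we use $\delta=\beta^{-2}$ instead, which leaves $\cE(\beta,\delta)$ unchanged. Set
\[
\zeta=\beta^3,\qquad\tau=L^{-3},\qquad s=\beta^{1/3}L^{-2},\qquad h=\lceil k/\zeta\rceil,\qquad K=\lceil4k/\zeta^3\rceil .
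\]
Let $\kappa>0$ be a constant with $8\cdot16^hh^4\sqrt{\kappa/\tau}\le\zeta^3/(4k)$.

\subsection{Relaxation and rounding}

\head{Removing heavy tags.}
Let $X^*$ be optimal, and let $N_\ell=|V_\ell(X^*)|\ge M_\ell$. Order $X^*_\ell$ greedily by the number of newly covered objects, and let $Q_\ell$ consist of its first $K$ tags, or all of them if there are fewer. Every other tag of $X^*_\ell$ covers at most $N_\ell/K$ of the objects of $C_\ell$ missed by $Q_\ell$. We guess $B^*$ and all $N_\ell$ and $Q_\ell$; there are polynomially many choices.

Assign each $Q_\ell$ to its cluster, and delete these tags and the objects that they cover there. If a tag belongs to more than $N_\ell/K$ remaining objects of $C_\ell$, remove it from the tag sets of those objects. From now on, $T$, $C_\ell$ and $t_i$ refer to this \emph{residual instance}. The rest of $X^*$ has a known cost $B'$ and covers a known number $N'_\ell\le N_\ell$ of objects in $C_\ell$.

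\head{The relaxation.}
For the correct guess, the following polytope $\mathcal P$, with all variables in $[0,1]$, contains an integer point:
\begin{gather*}
\forall \ell,\ \forall i\in C_\ell,\ \forall j\in t_i:\ x_\ell(j)\le z(i),\qquad
\forall \ell,\ \forall i\in C_\ell:\ z(i)\le\sum_{j\in t_i}x_\ell(j),\\
\forall j:\ \sum_\ell x_\ell(j)\le1,\qquad \forall\ell:\ \sum_{i\in C_\ell}z(i)=N'_\ell,\qquad\sum_{\ell,j}x_\ell(j)\le B'.
\end{gather*}
We use the following standard facts about the Lasserre hierarchy \cite{Roth}. A solution at constant level $r$ can be computed in polynomial time; as usual, we suppress numerical precision. It gives consistent distributions over $0/1$ assignments to all sets of at most $r$ variables. Its marginals lie in $\mathcal P$, and its covariance matrix is positive semidefinite. Conditioning one variable on a value of positive probability gives a solution at level $r-1$.

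We write $x_\ell(j)$ and $z(i)$ for the marginals. Let $Y_j$ be the bit indicating that $j$ is \emph{not} assigned to the first cluster, with mean $p_j=1-x_1(j)$. For $i\in C_1$ and $H\subseteq t_i$ with $|H|\le3$, a solution at level at least $5$ satisfies
\begin{equation}\label{eq:local}
\Pr[Y_j=1\text{ for all }j\in H]\le1-z(i)+\sum_{j\in t_i\setminus H}x_1(j).
\end{equation}
Indeed, condition on the event on the left and apply the covering constraint for $i$. This shows that the probability that the event holds and $i$ is covered is at most the sum on the right.

Call a tag $j$ \emph{balanced} if $\delta>1/(e\beta)$ and $\tau\le p_j\le1-\tau$. In particular, no tag is balanced when $\delta\le1/(e\beta)$. A balanced tag is \emph{active for $\ell$} if $x_\ell(j)\ge1/h$; it is always active for $\ell=1$. Define the potential
\[
\Psi=\sum_\ell\frac1{N_\ell}\sum_{i\in C_\ell}\ \max_{H\subseteq t_i,\,|H|\le2h}\ \sum_{j\in H}\phi(x_\ell(j),p_j),\qquad\text{where }\phi(x,p)=\frac{x^2}{2-p^2}.
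\]
Since $\phi(x_\ell(j),p_j)\le x_\ell(j)\le z(i)$, we have $0\le\Psi\le2hk$.

\head{Algorithm \algo.}
For each guess, perform the following steps.
\begin{enumerate}
\item Find a Lasserre solution for $\mathcal P$ at level $\lceil2hk/\kappa\rceil+5$. Discard the guess if there is none.
\item While conditioning on a value of $Y_j$, for some balanced $j$, raises $\Psi$ by more than $\kappa$, condition on that value.
\item For the balanced tags, sample jointly Gaussian standard variables $g_j$ whose correlations $\rho_{jj'}$ equal those of the $Y_j$. Let $I_j$ be the indicator of $g_j\ge u_j$, where $u_j$ is chosen so that $\E I_j=\beta p_j/s$.
\item For each tag $j$ and each $\ell\ge2$, set
\begin{align*}
a_1(j)&=\begin{cases}1-sI_j&\text{if $j$ is balanced,}\\ \min\{\delta x_1(j),\,1-\beta p_j\}&\text{otherwise,}\end{cases}\\
a_\ell(j)&=\begin{cases}sI_j\,x_\ell(j)/p_j&\text{if $j$ is active for $\ell$,}\\ \beta x_\ell(j)&\text{otherwise.}\end{cases}
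\end{align*}
\item Independently for each $j$, assign $j$ to at most one cluster, choosing $\ell$ with probability $(1-\zeta)a_\ell(j)$. Add the sets $Q_\ell$.
\end{enumerate}

Step~2 ends after at most $2hk/\kappa$ iterations, at level at least $5$. All marginals below refer to this final solution. For every $j$ and every outcome of Step~3,
\begin{equation}\label{eq:mass}
\sum_\ell a_\ell(j)\le1+\zeta\qquad\text{and}\qquad\sum_\ell a_\ell(j)\le\delta\sum_\ell x_\ell(j).
\end{equation}
For a tag that is not balanced, this follows from $\sum_{\ell\ge2}x_\ell(j)\le p_j$ and $\beta\le\delta$. For a balanced tag, the sum is at most $1+k/h\le1+\zeta\le\delta\tau\le\delta x_1(j)$. In particular, Step~5 is well defined.

\subsection{Expected coverage}

For $i\in C_\ell$, sort $t_i$ by decreasing $\phi(x_\ell(j),p_j)$. We will choose a prefix $J_i$ of this order and study
\[
F_i=1-\prod_{j\in J_i}(1-a_\ell(j)).
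\]
Let $A_i$ be the set of tags in $J_i$ that are active for $\ell$. Our choices ensure that \emph{$A_i$ lies among the first $2h$ tags of $t_i$}.

For $\ell\ge2$, let $J_i$ be the shortest prefix with $\sum_{j\in J_i}x_\ell(j)\ge z(i)$. This sum is at most $2$. Since $x^2/2\le\phi(x,p)\le x^2$, every tag preceding an active tag has $x_\ell(j)\ge1/(2h)$. So fewer than $2h$ tags precede any member of $A_i$.

For $\ell=1$, call $j$ \emph{saturated} if $\delta x_1(j)\ge1-\beta p_j$, that is, if $(\delta-\beta)x_1(j)\ge1-\beta$. All balanced tags are saturated. Since $\phi(x,1-x)$ is strictly increasing, the saturated tags of $t_i$ form a prefix $H_i$. Let $J_i=t_i$ if $|H_i|\le3$, and otherwise let $J_i$ consist of the first four tags.

\begin{lemma}\label{lem:other}
For $\ell\ge2$ and $i\in C_\ell$, we have $\E F_i\ge(1-\beta^{1/3}L)\,\beta z(i)$.
\end{lemma}
\begin{proof}
We have $\E a_\ell(j)=\beta x_\ell(j)$ and $a_\ell(j)\le(s/\tau)x_\ell(j)$. Thus $S=\sum_{j\in J_i}a_\ell(j)$ satisfies $\E S\ge\beta z(i)$ and $S\le2s/\tau$. Finally, $F_i\ge1-e^{-S}\ge(1-s/\tau)S$, and $s/\tau=\beta^{1/3}L$.
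\end{proof}

\begin{lemma}\label{lem:first}
There is $\eps_0=(1+o(1))\cE(\beta,\delta)$ such that $\E F_i\ge(1-\eps_0)z(i)$ for all $i\in C_1$.
\end{lemma}
\begin{proof}
Write $z=z(i)$, $H=H_i$, $f=1-\E F_i$ and $w=\sum_{j\in t_i\setminus H}x_1(j)$. We must show that
\[
f\le\eps_0+(1-\eps_0)(1-z).
\]
Either of $f\le\eps_0$ and $f\le1-z$ suffices. For $j\in H$, the variable $b_j=1-a_1(j)$ lies in $[0,s]$, has mean $\beta p_j$, and is constant unless $j$ is balanced. If $|H|\le3$, then
\[
f\le e^{-\delta w}\,\E\prod_{j\in H}b_j ,
\]
and the probability $\xi$ on the left of \eqref{eq:local} satisfies $\xi\le1-z+w$.

\emph{At most one saturated tag.} If $H=\emptyset$, then $w\ge z$, and convexity gives $f\le e^{-\delta z}\le1-(1-e^{-\delta})z$. If $H=\{j\}$, then $p_j=\xi$, so
\[
f\le\beta(1-z+w)e^{-\delta w}\le\beta(1-z)+\frac\beta{e\delta}.
\]
This suffices because $\beta\le1-\eps_0$.

\emph{Reductions for $|H|\ge2$.} If $\delta\le1/(e\beta)$, no tag is balanced and $f\le\beta^2\le\beta/(e\delta)$. So assume $\delta>1/(e\beta)$. If $|H|\ge4$, then $f\le\beta s^3=\beta^2L^{-6}$. If $|H|\in\{2,3\}$, then $f\le\beta e^{-\delta w}$, which suffices when $1-z\ge\beta$ or $w\ge\sqrt\beta$. We may therefore assume that $|H|\in\{2,3\}$ and $\xi\le2\sqrt\beta$.

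Let $\bar\Phi$ be the Gaussian upper tail function, and define $u$ by $\bar\Phi(u)=\beta/s=\beta^{2/3}L^2$. All thresholds satisfy $u_j\ge u>0$. The standard tail estimates give
\[
u^2=(4/3+o(1))L\qquad\text{and}\qquad e^{-u^2/2}=O(u\beta/s).
\]

\emph{Two saturated tags $j,j'$.} We have $p_j+p_{j'}\le1+\xi$. If one of the two is not balanced, then $\min\{p_j,p_{j'}\}\le\tau+\xi\le2\tau$, and $f\le\beta^2p_jp_{j'}\le2\beta^2L^{-3}$. Otherwise let $y=\sqrt{p_jp_{j'}}\ge\tau$. Then
\[
\rho:=-\rho_{jj'}=\frac{y^2-\xi}{y\sqrt{(1-p_j)(1-p_{j'})}}\ge(1-o(1))\,y .
\]
Given any value $g_j\ge u_j$, the variable $g_{j'}$ is Gaussian with mean at most $-\rho u_j$ and variance at most $1$. Since $\bar\Phi(a+b)\le\bar\Phi(a)e^{-ab}$ for $a,b\ge0$,
\[
\Pr[I_{j'}=1\mid I_j=1]\le\bar\Phi(u_{j'}+\rho u_j)\le\bar\Phi(u_{j'})\,e^{-\rho u^2}.
\]
Using $\max_{y\ge0}y^2e^{-ay}=(2/(ea))^2$, we obtain
\[
f\le\beta^2y^2e^{-(4/3-o(1))Ly}\le(1+o(1))\Big(\frac{3\beta}{2eL}\Big)^2 .
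\]

\emph{Three saturated tags.} If one is not balanced, then $f\le\beta^2s=o(\beta^2/L^2)$. Suppose that all three are balanced. If $p_j\ge p_{j'}$ and $c=\E[Y_jY_{j'}]$, then $c\le p_{j'}$, and hence
\[
c-p_jp_{j'}\le c(1-p_j)\le c\sqrt{(1-p_j)(1-p_{j'})}.
\]
Thus $\rho_{jj'}\le\E[Y_jY_{j'}]/\sqrt{p_jp_{j'}}$ for all $j,j'\in H$. By Cauchy--Schwarz in the local distribution on $H$,
\[
\Var\sum_{j\in H}g_j\le\E\Big(\sum_{j\in H}\frac{Y_j}{\sqrt{p_j}}\Big)^2\le\E\Big[\sum_{j\in H}Y_j\cdot\sum_{j\in H}\frac{Y_j}{p_j}\Big]\le6+\frac{3\xi}\tau ,
\]
because $\sum_{j\in H}Y_j\le2$ except with probability $\xi$. If all three indicators $I_j$ are $1$, then $\sum_{j\in H}g_j\ge3u$. Therefore
\[
f\le s^3\exp\Big(-\frac{9u^2}{12+6\xi/\tau}\Big)=O\big(s^3e^{-3u^2/4}\big)=O\big((u\beta s)^{3/2}\big)=O(\beta^2L^{-9/4}),
\]
which is again $o(\beta^2/L^2)$.
\end{proof}

\subsection{Simultaneous coverage}

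Bounds in expectation are not enough, since different outcomes of Step~3 could favor different clusters. Step~2 prevents this. We use the normal comparison inequality of Li and Shao \cite{LS}. Comparing $(g_j)_{j\in A},(g_j)_{j\in A'}$ with independent copies of the two blocks, it gives, for any sets $A,A'$ of balanced tags,
\begin{equation}\label{eq:ls}
\Big|\operatorname{Cov}\Big(\prod_{j\in A}I_j,\prod_{j'\in A'}I_{j'}\Big)\Big|\le\frac1{2\pi}\sum_{j\in A,\,j'\in A'}|\arcsin\rho_{jj'}|\le\sum_{j\in A,\,j'\in A'}|\rho_{jj'}| .
\end{equation}

\begin{lemma}\label{lem:var}
For each $\ell$, we have $\Var\sum_{i\in C_\ell}F_i\le\zeta^3N_\ell^2/(4k)$.
\end{lemma}
\begin{proof}
Fix a balanced tag $j'$, and condition on a value of $Y_{j'}$ drawn from its marginal. A pair of marginals $(x,p)$ becomes a random pair $(x',p')$ with mean $(x,p)$. By Cauchy--Schwarz,
\[
\E\,\phi(x',p')\ge\frac{x^2}{2-p^2-\Var p'}\ge\phi(x,p)+\frac{x^2\Var p'}4 .
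\]
For balanced $j$ we have $\Var p'_j=\rho_{jj'}^2\,p_j(1-p_j)\ge\tau\rho_{jj'}^2/2$. Before conditioning, each maximum in $\Psi$ is attained by the first $2h$ tags of $t_i$, and these include $A_i$. After conditioning, the same set gives a lower bound on the maximum. Since Step~2 has ended, the expected increase of $\Psi$ is at most $\kappa$. Hence
\[
\sum_{i\in C_\ell}\sum_{j\in A_i}\rho_{jj'}^2\le8h^2\kappa N_\ell/\tau .
\]
An object with $A_i\ne\emptyset$ has $z(i)\ge1/h$, so this sum has at most $2h^2N_\ell$ terms. By Cauchy--Schwarz, the corresponding sum of the $|\rho_{jj'}|$ is at most $4h^2\sqrt{\kappa/\tau}\,N_\ell$.

Each $1-F_i$ is a multilinear polynomial in $(I_j)_{j\in A_i}$ whose coefficients have absolute values summing to at most $4^h$. By \eqref{eq:ls},
\[
\Var\sum_{i\in C_\ell}F_i\le16^h\sum_{i,i'\in C_\ell}\ \sum_{j\in A_i,\,j'\in A_{i'}}|\rho_{jj'}|\le8\cdot16^hh^4\sqrt{\kappa/\tau}\,N_\ell^2 .
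\]
The choice of $\kappa$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:alg}
Fix $k\ge2$, $1\le\delta\le\infty$ and a sufficiently small $\beta>0$. There is a randomized polynomial time algorithm that, on every feasible instance, returns a $(1-\eps,\beta,\delta)$-approximation with probability at least $1-1/n$, where $\eps=(1+o(1))\cE(\beta,\delta)$ as $\beta\to0$.
\end{theorem}
\begin{proof}
Consider the correct guess. Put $\alpha_1=1-\eps_0$ and $\alpha_\ell=(1-\beta^{1/3}L)\beta$ for $\ell\ge2$. By Lemmas~\ref{lem:other}--\ref{lem:var} and Chebyshev's inequality, with probability at least $1-\zeta/4$ we have
\begin{equation}\label{eq:good}
\sum_{i\in C_\ell}F_i\ge\alpha_\ell N'_\ell-\zeta N_\ell\qquad\text{for all }\ell.
\end{equation}

Fix the outcome of Step~3. Let $W$ be the number of residual objects of $C_\ell$ covered in Step~5, and let $m=\E W\ge(1-\zeta)\sum_{i\in C_\ell}F_i$. Let $W_j$ be the same count when tag $j$ is ignored. Then $0\le W-W_j\le N_\ell/K$ and $\sum_j(W-W_j)\le W$. The Efron--Stein inequality gives
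\[
\Var W\le\sum_j\E(W-W_j)^2\le N_\ell\,m/K .
\]
So, except with probability $1/(K\zeta^2)\le\zeta/(4k)$,
\[
W\ge m-\zeta\max\{m,N_\ell\}\ge\min\{m,N_\ell\}-\zeta N_\ell .
\]
Under \eqref{eq:good}, this is at least $\alpha_\ell N'_\ell-3\zeta N_\ell$. Adding the $N_\ell-N'_\ell$ objects covered by $Q_\ell$ gives coverage at least $(\alpha_\ell-3\zeta)M_\ell$.

By \eqref{eq:mass}, the expected number of residual tags assigned is at most $(1-\zeta)\delta B'$. By Markov's inequality, this number is at most $\delta B'$ with probability at least $\zeta$. In that case the total cost is at most $\delta B^*$. The cost bound and all the coverage bounds therefore hold together with probability at least $\zeta/2$. Repeat Steps~3--5 $\lceil(2/\zeta)\ln n\rceil$ times for each guess, and return the cheapest solution that meets the coverage bounds.

Finally, run the procedure with $(1+1/L)\beta$ in place of $\beta$. The guarantee for each $\ell\ge2$ is then at least $\beta$. The loss in the first cluster is still $(1+o(1))\cE(\beta,\delta)$, because $\cE$ changes by a factor $1+o(1)$ and $\zeta=o(\beta^2/L^2)$.
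\end{proof}

\section{The approximation threshold}

\begin{theorem}\label{thm:main}
For every $\theta\in(0,1)$ there is $\beta_0>0$ such that the following hold for all fixed $k\ge2$, $0<\beta<\beta_0$ and $1\le\delta\le\infty$.
\begin{enumerate}
\item[(a)] For $\eps=(1+\theta)\cE(\beta,\delta)$, a $(1-\eps,\beta,\delta)$-approximation can be found in randomized polynomial time.
\item[(b)] For $\eps=(1-\theta)\cE(\beta,\delta)$, finding one is \cnp-hard under UGC. The conjecture is not needed if one of the first two terms attains the maximum in \eqref{eq:E}.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is Theorem~\ref{thm:alg}. For (b), use Theorem~\ref{thm:budget} if the first term is largest and Theorem~\ref{thm:ug} if the third is. If the second is largest, then $e^{-\delta}\le\beta$, so $\delta\ge L$. Theorem~\ref{thm:budget} with $q=\lceil\delta\rceil$ then applies to all $\eps$ below $\beta/(e(\delta+1))\ge(1-1/L)\cE(\beta,\delta)$.
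\end{proof}

\section{Conclusions}

For a fixed number of clusters and small $\beta$, we have determined under UGC how completely one cluster can be described. Each term of \eqref{eq:E} has a simple source in the rounding: it is the worst loss on an object with zero, one or two saturated tags, respectively.

The algorithm serves to show that the lower bounds are tight. Its running time is a polynomial of very high degree, and we do not propose it for practical use. Our results do not determine the threshold when $\beta$ is bounded away from zero, which includes the best symmetric guarantee at $\delta=2$. They also leave open the case in which $k$ grows with the input.

\end{document}
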